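# Exact Rates of Uniform Deviation for Mixingale Empirical Risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The triplex inequality of Jiang (2009) measures dependence for one decision rule at a time, through an $L_1$-mixingale coefficient $\theta_m$. We ask how large the uniform deviation can be when this coefficient is all that is known about the decay of dependence. For sign classification with $d\ge2$ free coefficients, bounded predictors and a bounded conditional density, the worst case is
$$n^{-1/2}\Big(1+\sum_{m\le n}m^{-1/2}\theta_m^{1/(d+1)}\Big),$$
up to constants, for every nonincreasing sequence $\theta_m$. For $\theta_m=m^{-a}$, the parametric rate therefore holds exactly when $a>(d+1)/2$. Below this threshold no learning rule beats $n^{-a/(d+1)}$. We also find the exact exponents for $\ell_1$-loss, and for the case where every bounded function of one observation is a mixingale. Under exponential decay, the critical number of selected variables is $\sqrt n$, up to logarithms.

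**Keywords:** dependence, empirical risk, lower bound, mixingale, uniform deviation

## 1. Introduction

Let $\hat R(b)=n^{-1}\sum_{t=1}^n\rho(\omega_t,b)$ be an empirical risk, let $R(b)=E\hat R(b)$, and put $T_n=\hat R-R$. The excess risk of an empirical risk minimizer over $B$ is at most $2\sup_{b\in B}|T_n(b)|$.

Jiang (2009) bounds this supremum for data that need not be strong mixing. Dependence enters through the 'dependence term'
$$E\,|E(\rho(\omega_t,b)|\mathcal F_{t-m})-E\rho(\omega_t,b)|, \tag{1}$$
which concerns a single $b$. Uniformity is obtained by multiplying (1), and a similar term for certain boundary sets, by a covering number. This costs little under exponential decay with few selected variables. Jiang anticipates slower rates when the decay is slower or more variables are selected.

We ask how much of this cost is real. A bound on (1) says that the remote past rarely reveals anything about a rule fixed in advance. The past may still reveal a great deal about some rule. Whether it can do so depends on the geometry of the rules, since the losses of different linear classifiers cannot be chosen independently.

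Suppose that (1) is at most $m^{-a}$ for all linear classifiers with $d\ge2$ free coefficients. Each fixed classifier has a deviation $O_P(n^{-1/2})$ once $a>1$. Jiang's argument, given the same decay for the boundary sets, yields the uniform rate $n^{-a/(2a+2d+2)}$ up to logarithms. We show that the true worst-case rate is
$$n^{-a/(d+1)}\quad\text{if }a<\tfrac{d+1}2,\qquad n^{-1/2}\ln n\quad\text{if }a=\tfrac{d+1}2,\qquad n^{-1/2}\quad\text{if }a>\tfrac{d+1}2 .$$
No dependence term for boundary sets is needed. A parametric problem thus has the dimension in the exponent of its rate, which does not happen under summable $\beta$-mixing.

Section 2 gives the inequality behind the upper bounds. Section 3 states the exact rates and a necessary and sufficient condition for the uniform central limit theorem. Section 4 constructs the matching examples, and Section 5 treats growing dimension.

## 2. An Inequality

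Throughout, $\{\mathcal F_t\}_{-\infty}^\infty$ is an increasing sequence of $\sigma$-fields on a complete probability space, $|\cdot|_q$ is the $\ell_q$ norm, and $1\ge\theta_1\ge\theta_2\ge\dots\ge0$. Write
$$\Lambda_n(\kappa)=\sum_{m=1}^n m^{-1/2}\theta_m^{1/\kappa}.$$
In the next result, the vector $Z_{j,t}$ should be read as the list of increments of the loss at resolution $2^{-j}$.

**Theorem 1** *Let $q,s\ge1$, $\kappa>2$ and $u_j=2^{-sj}$. For each $j\ge0$ let $Z_{j,1},\dots,Z_{j,n}$ be integrable random vectors, of a finite dimension that may depend on $j$. Suppose that $H_{j,t,m}=E(Z_{j,t}|\mathcal F_{t-m})-EZ_{j,t}$ satisfies*
$$|H_{j,t,m}|_\infty\le u_j\ \text{ a.s.},\qquad E|H_{j,t,m}|_q\le\theta_m u_j^{1-\kappa} \tag{2}$$
*for all $j,t$ and $m\ge1$. Then, with $C$ depending only on $q$ and $\kappa$,*
$$\sum_{j\ge0}E\Big|\sum_{t=1}^nH_{j,t,1}\Big|_\infty\le C\sqrt n\,\Lambda_n(\kappa).$$

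### 2.1 Remarks

1. The triplex inequality separates the recent from the remote past at one lag. Here every dyadic lag $m$ contributes, mainly at the resolution where $u_j\approx\theta_m^{1/\kappa}$.

2. No logarithm of the dimension of $Z_{j,t}$ appears. This is what makes the later bounds exact at the critical decay rate.

### 2.2 Proving the Inequality

We use the fact that martingale differences $D_i$ in $\ell_p$, $p\ge2$, satisfy $E|\sum D_i|_p^2\le(p-1)\sum E|D_i|_p^2$ (see Pinelis, 1994).

**Proof for Theorem 1** Let $\ell$ range over the powers of two in $[1,n]$, and let $\ell^*$ be the largest. Then
$$H_{j,t,1}=\sum_{\ell<\ell^*}(H_{j,t,\ell}-H_{j,t,2\ell})+H_{j,t,\ell^*}. \tag{3}$$
Put $\varepsilon_\ell=\theta_\ell^{1/\kappa}$. For $p\ge2q$, the inequality $|H|_p\le|H|_\infty^{1-q/p}|H|_q^{q/p}$, Jensen's inequality and (2) give
$$(E|H_{j,t,\ell}|_p^2)^{1/2}\le u_j(\varepsilon_\ell/u_j)^{\kappa q/p}.$$
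Take $p=2q$ if $u_j>\varepsilon_\ell$, and $p=2\kappa q$ otherwise. The right hand side becomes
$$A_{j,\ell}=\begin{cases}\varepsilon_\ell(\varepsilon_\ell/u_j)^{\kappa/2-1},&u_j>\varepsilon_\ell,\\ (u_j\varepsilon_\ell)^{1/2},&u_j\le\varepsilon_\ell.\end{cases}$$
Both pieces are geometric in $j$, and $\kappa>2$. Hence $\sum_jA_{j,\ell}\le C\varepsilon_\ell$.

The difference $H_{j,t,\ell}-H_{j,t,2\ell}$ is $\mathcal F_{t-\ell}$-measurable, has mean zero given $\mathcal F_{t-2\ell}$, and has $L_2(\ell_p)$ norm at most $2A_{j,\ell}$. It is therefore a martingale difference along each residue class of $t$ modulo $\ell$. If these classes have sizes $n_r$, then $\sum_r\sqrt{n_r}\le\sqrt{n\ell}$. So its sum over $t$ has expected $\ell_\infty$ norm at most $2\sqrt{pn\ell}\,A_{j,\ell}$.

The last term of (3) contributes at most $nA_{j,\ell^*}\le\sqrt{2n\ell^*}A_{j,\ell^*}$. Thus
$$E\Big|\sum_tH_{j,t,1}\Big|_\infty\le C\sqrt n\sum_\ell\sqrt\ell\,A_{j,\ell}. \tag{4}$$
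Sum over $j$, and use $\sum_\ell\sqrt\ell\,\varepsilon_\ell\le2\Lambda_n(\kappa)$, which follows from monotonicity. Q.E.D.

## 3. Uniform Deviation

Let $\omega_t=(y_t,w_t,v_t)\in\{0,1\}\times\mathbb R\times\mathbb R^d$ be $\mathcal F_t$-measurable, and let $B=[-1,1]^d$. We consider the losses of Jiang's two examples, indexed by $s$:

- ($s=1$) classification loss: $\rho(\omega,b)=|y-I(w>b'v)|$;
- ($s=2$) $\ell_1$-loss: $\rho(\omega,b)=|w-b'v|$.

In classification, $w$ is the predictor whose coefficient is standardized to one. We assume the following.

*Condition (A1): $|v_t|_\infty\le1$, and the first component of $v_t$ is 1. For $\ell_1$-loss, also $|w_t|\le d+1$.*

*Condition (A2): Given $\mathcal F_{t-1}$ and $v_t$, the variable $w_t$ has a density bounded by a constant $M\ge1$.*

These play the roles of Jiang's (C5) and (C4). The decay of dependence is described by one of two conditions.

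*Condition (M1): The dependence term (1) is at most $\theta_m$ for all $t$, $m\ge1$ and $b\in B$.*

*Condition (M2): $E|E(g(\omega_t)|\mathcal F_{t-m})-Eg(\omega_t)|\le\theta_m$ for all $t$, $m\ge1$ and measurable $g$ with $|g|\le1$.*

Condition (M2) says that $4\alpha(\mathcal F_{t-m},\sigma(\omega_t))\le\theta_m$, so it follows from strong mixing at the corresponding rate. Define $\kappa=1+d/s$ under (M1), and $\kappa=(d+1)/(2s)$ under (M2):

| $\kappa$ | under (M1) | under (M2) |
|---|---|---|
| classification loss | $d+1$ | $(d+1)/2$ |
| $\ell_1$-loss | $(d+2)/2$ | $(d+1)/4$ |

Fix one of these four cases. Call a process *admissible* if it satisfies (A1), (A2) and the chosen dependence condition. Stationarity is not required. In Sections 3 and 4, the positive constants $c,C$ depend only on $d$ and $M$ unless stated otherwise.

**Theorem 2** *(The exact rate.) If $\kappa>2$, then for every sequence $\theta_m$ and every $n$,*
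$$c\,\frac{1+\Lambda_n(\kappa)}{\sqrt n}\le\sup_{\text{admissible}}E\sup_{b\in B}|T_n(b)|\le C\,\frac{1+\Lambda_n(\kappa)}{\sqrt n}.$$
*The lower bound is attained by stationary ergodic processes.*

**Corollary 1** *Let $\kappa>2$. If $\sum_mm^{-1/2}\theta_m^{1/\kappa}<\infty$, then for every admissible stationary ergodic process, $\sqrt nT_n$ converges weakly in $\ell_\infty(B)$ to a tight Gaussian process. If the series diverges, there is an admissible stationary ergodic process for which $\sqrt n\sup_b|T_n(b)|$ is not bounded in probability.*

The upper bound is proved below, the lower bound in Section 4, and the corollary in the Appendix.

### 3.1 Remarks

3. For $\theta_m=m^{-a}$ the rate is $n^{-\min(1/2,\,a/\kappa)}$, with an extra factor $\ln n$ exactly when $a=\kappa/2$.

4. The restriction $\kappa>2$ excludes a few low dimensions. For classification under (M1) it excludes only $d=1$. In the excluded cases the lower bound still holds. The upper bound holds with any $\kappa'>2$ in place of $\kappa$, and a constant depending on $\kappa'$, because (2) weakens as $\kappa$ grows. In particular $a>1$ then gives the parametric rate.

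5. Under (M1), Condition (A2) cannot be dropped, by a standard bisection example (see Rakhlin, Sridharan and Tewari, 2015). Let $d=1$, let the $y_t$ be fair coins, and let $w_t$ be the midpoint of the interval of thresholds that have made no error so far. Then (1) vanishes, but $\sup_b|T_n(b)|=1/2$.

### 3.2 Proving the Upper Bound

**Increments.** Let $\delta_j=2^{-j}$ and $B_j=B\cap\delta_j\mathbb Z^d$, so that $u_j=\delta_j^s$ and $B_j$ has at most $(3/\delta_j)^d$ points. Let $\Pi_j$ be piecewise multilinear interpolation in $b$ from the grid $B_j$, and put $\Pi_{-1}=0$. For $j\ge0$, the operator $\Pi_j$ takes convex combinations of values at the corners of a cell, reproduces affine functions, and satisfies $\Pi_j\Pi_{j-1}=\Pi_{j-1}$. For $b\in B_j$ define
$$g_{j,b}(\omega)=(\rho-\Pi_{j-1}\rho)(\omega,b),\qquad S_{j,b}=\{\omega:|w-b'v|\le2d\delta_j\}.$$
If $\omega\notin S_{j,b}$, then $\rho(\omega,\cdot)$ is affine on the $\ell_\infty$ ball of radius $2\delta_j$ around $b$. Therefore $|g_{0,b}|\le C$ and
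$$|g_{j,b}|\le C\delta_j^{s-1}I(S_{j,b})\quad(j\ge1). \tag{5}$$
We also have
$$P(\omega_t\in S_{j,b}|\mathcal F_{t-1})\le C\delta_j,\qquad \sum_{b\in B_j}I(\omega\in S_{j,b})\le C\delta_j^{1-d}. \tag{6}$$
The first bound follows from (A2). For the second, fix the last $d-1$ coordinates of $b$; at most $4d+1$ values of the intercept then put $\omega$ in $S_{j,b}$.

Let $Z_{j,t}=(g_{j,b}(\omega_t))_{b\in B_j}$ and $J=\lceil\log_2n\rceil$. On a cell of $B_J$ with a corner $b$, we have $|\rho-\Pi_J\rho|\le CI(S_{J,b})$. Since $\Pi_JT_n=\sum_{j\le J}\Pi_j(T_n-\Pi_{j-1}T_n)$ and $n\delta_J\le1$,
$$n\sup_b|T_n(b)|\le\sum_{j=0}^J\Big|\sum_t(Z_{j,t}-EZ_{j,t})\Big|_\infty+C\max_{b\in B_J}\sum_tI(\omega_t\in S_{J,b})+C. \tag{7}$$

**The martingale part.** Consider $N$ martingales with $n$ increments each, bounded by $C$ and with conditional variances at most $\sigma^2$. The inequality of Freedman (1975) bounds the expected maximum of their absolute values by $C(\sigma\sqrt{n\ln 2N}+\ln2N)$. By (5) and (6),
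$$E\Big|\sum_t\{Z_{j,t}-E(Z_{j,t}|\mathcal F_{t-1})\}\Big|_\infty\le C\big(\sqrt{n\delta_j(j+1)}+j+1\big). \tag{8}$$
The sum over $j\le J$ is at most $C\sqrt n$. In the same way, the maximum in (7) has expectation at most $C(J+1)$.

**The dependence part.** What remains of $Z_{j,t}-EZ_{j,t}$ is $H_{j,t,1}$. It suffices to check (2) up to a constant factor and apply Theorem 1. The bound $|H_{j,t,m}|_\infty\le Cu_j$ follows from (5) and (6).

Under (M1), each coordinate of $H_{j,t,m}$ has $L_1$ norm at most $2\theta_m$. Hence
$$E|H_{j,t,m}|_1\le C\theta_m\delta_j^{-d}=C\theta_mu_j^{1-\kappa}.$$

Under (M2), we use Krivine's form of Grothendieck's inequality (Lindenstrauss and Tzafriri, 1979, Theorem 1.f.14). It states that a bounded linear operator $U$ between real Banach lattices satisfies
$$\Big\|\Big(\sum_i|Ug_i|^2\Big)^{1/2}\Big\|\le K_G\|U\|\,\Big\|\Big(\sum_i|g_i|^2\Big)^{1/2}\Big\|,$$
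where $K_G$ is an absolute constant. Take $Ug=E(g(\omega_t)|\mathcal F_{t-m})-Eg(\omega_t)$, acting from the bounded measurable functions to $L_1$. Then $\|U\|\le\theta_m$, so (5) and (6) give
$$E|H_{j,t,m}|_2\le C\theta_m\delta_j^{s-1}\delta_j^{(1-d)/2}=C\theta_mu_j^{1-\kappa}.$$
Q.E.D.

## 4. A Fixed Dimensional Example

We perturb the distribution of the data near a hidden hyperplane. The perturbation oscillates across the hyperplane, so a rule is noticeably affected only if all $d$ of its coefficients are close to the hidden ones.

Under the reference law $P_0$, let $y,w,v_2,\dots,v_d$ be independent, with $y$ a fair coin, $w$ uniform on $[-d-1,d+1]$, and each $v_i$ uniform on $[-1,1]$. Write $\langle\cdot,\cdot\rangle$ for the inner product under $P_0$ or its powers.

Fix a nonzero smooth function $\chi(v)\in[0,1]$ of $(v_2,\dots,v_d)$, with compact support in the open cube. Fix a smooth $\Psi$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$, whose moments of orders $0,\dots,d$ vanish. The moments can be adjusted by adding a function supported in $(1/2,1)$. For $0<\delta\le1$ and $\beta\in B$ put
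$$\eta_{\delta,\beta}(\omega)=\lambda\,(2y-1)^s\,\Psi^{(s)}\Big(\frac{w-\beta'v}{\delta}\Big)\chi(v),$$
where $\lambda>0$ is small enough that $|\eta_{\delta,\beta}|\le1/2$. This function integrates to zero in $w$, and vanishes unless $\delta/2<|w-\beta'v|<\delta$. The next lemma is proved in the Appendix.

**Lemma 1** *There is a function $G$ on $\mathbb R^d$, with $G(0)>0$ and $|G(z)|\le C(1+|z|_\infty)^{-d-1}$, such that*
$$\langle\rho(\cdot,b),\eta_{\delta,\beta}\rangle=\lambda\delta^sG((b-\beta)/\delta). \tag{9}$$
*If $\beta$ is uniform on $B$, then for every $b\in B$ and every function $g$ of $i\ge1$ observations with $|g|\le1$,*
$$E|\langle\rho(\cdot,b),\eta_{\delta,\beta}\rangle|\le C\lambda\delta^{d+s},\qquad E|\langle g,\eta_{\delta,\beta}^{\otimes i}\rangle|\le C\lambda\delta^{(d+1)/2}. \tag{10}$$

The two bounds in (10) equal $C\lambda(\delta^s)^\kappa$, with the $\kappa$ of (M1) and of (M2) respectively.

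### 4.1 Proving the Lower Bound

Independent draws from $P_0$ are admissible and give a deviation of order $n^{-1/2}$. It remains to attain $n^{-1/2}\Lambda_n(\kappa)$.

**The process.** Let $\beta_t$ be a stationary chain on $B$ that is redrawn uniformly with probability $1/(2n)$ at each step, and otherwise stays fixed. Independently, let $\xi_t$ be iid standard normal. Let $m_j$ be the largest $m\le n$ with $\theta_m\ge u_j^\kappa$, or zero if there is none. Put
$$\sigma_{j,t}=\operatorname{sign}(\xi_{t-1}+\dots+\xi_{t-m_j}),$$
with $\sigma_{j,t}=0$ if $m_j=0$. Given these hidden variables, draw the $\omega_t$ independently, with $P_0$-densities
$$1+\sum_{j\ge0}\sigma_{j,t}\,\eta_{\delta_j,\beta_t}. \tag{11}$$
At each point at most one summand is nonzero, so (11) is a density bounded by 2. The process is stationary and ergodic, with marginal law $P_0$. Let $\mathcal F_t$ be generated by $(\omega_i,\xi_i)_{i\le t}$ and the whole chain $\beta$. Conditions (A1) and (A2) hold.

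**Dependence.** If $m>m_j$, then $E(\sigma_{j,t}|\mathcal F_{t-m})=0$. If $m\le m_j$, then $u_j^\kappa\le\theta_m$. For any function $g$ tested in the chosen dependence condition, (10) therefore gives
$$E|E(g(\omega_t)|\mathcal F_{t-m})-Eg(\omega_t)|\le\sum_{j:\,u_j^\kappa\le\theta_m}E|\langle g,\eta_{\delta_j,\beta_t}\rangle|\le C\lambda\theta_m.$$
A small constant $\lambda$ makes the process admissible.

**Deviation.** The event $\beta_1=\dots=\beta_n$ has probability at least $1/2$ and is independent of $\xi$. On this event, by (9), the mean of $T_n(\beta_1)$ given the hidden variables is $\lambda G(0)V$, where
$$V=n^{-1}\sum_{t=1}^n\sum_ju_j\sigma_{j,t}.$$
By Jensen's inequality it suffices to bound $E|V|$ from below.

Let $N=\sum_{|i|<n}\xi_i$. Centered jointly normal variables with correlation $r\ge0$ have signs with correlation $(2/\pi)\arcsin r\ge2r/\pi$. Hence
$$E|V|\ge E(V\operatorname{sign}N)\ge\pi^{-1}\sum_ju_j\sqrt{2m_j/n}. \tag{12}$$
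Finally, $\sqrt{m_j}\ge\frac12\sum_{m\le m_j}m^{-1/2}$, so
$$\sum_ju_j\sqrt{m_j}\ge\frac12\sum_{m=1}^nm^{-1/2}\sum_{j:\,u_j\le\theta_m^{1/\kappa}}u_j\ge2^{-s-1}\Lambda_n(\kappa).$$
This completes the proof of Theorem 2. Q.E.D.

### 4.2 A Bound for All Learning Rules

A large uniform deviation leaves open the possibility that another learning rule does better than risk minimization. The next result, proved in the Appendix, rules this out.

**Proposition 1** *Consider classification loss with $\theta_m=m^{-a}$, $a>0$. For every $n$ and every rule $\hat b=\hat b(\omega_1,\dots,\omega_n)\in B$, there is an admissible stationary ergodic process with*
$$ER(\hat b)-\inf_{b\in B}R(b)\ge c\,n^{-\min(1/2,\,a/\kappa)}.$$
*In the case of (M2), for any fixed $k$, the process can be chosen so that (M2) also holds for all functions $g(\omega_{t_1},\dots,\omega_{t_k})$ with $|g|\le1$ and $t\le t_1<\dots<t_k$. The constant $c$ depends on $d$, $a$ and $k$.*

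For $\kappa>2$ and $a\ne\kappa/2$, empirical risk minimization thus attains the minimax rate.

## 5. A High Dimensional Example

Now consider classification with variable selection. Let $v_t$ have $K\ge d$ components, and let $B$ consist of the vectors in $[-1,1]^K$ with at most $d$ nonzero entries. Let $D_n$ be the supremum of $E\sup_b|T_n(b)|$ under (A1), (A2) and (M1). Define
$$m(x)=\inf\{m\ge1:\theta_m\le x\},\qquad L=\ln(3ndMK).$$

**Proposition 2** *There are absolute constants $c,C,d_0$ such that, for $d_0\le d\le n$ and $M\ge d^2$,*
$$c\min\Big\{1,\sqrt{d\,m(d^{-d/10})/n}\Big\}\le D_n\le C\sqrt{dL\,m(e^{-2dL})/n}.$$

The proof is in the Appendix. The upper bound is a routine covering argument, and the new content is the lower bound. The lower bound lets the density bound $M$ grow with $d$, which changes the upper bound only through $L$.

Let $K$ and $M$ be polynomial in $n$. For $\theta_m=e^{-m}$, we get $D_n\approx\min(1,d/\sqrt n)$, up to a factor $\ln n$. Jiang remarks that $d=n^\tau$ selected variables can be allowed for some $\tau\in(0,1)$. In the present setting the exact range is $\tau<1/2$, whereas independent data allow every $\tau<1$.

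For $\theta_m=m^{-a}$, the deviation stays bounded away from zero once $d\ln d\ge10a\ln n$. Under polynomial decay, selecting even $\ln n$ variables can destroy uniform convergence.

## 6. Discussion

We have determined what the dependence term of the triplex inequality implies about uniform deviations, for both losses in Jiang (2009). The bounds do not match in general when $\kappa\le2$, and Proposition 2 leaves a logarithmic gap under exponential decay.

The closest earlier work on mixingales is Hansen (1996). It gives sufficient conditions for stochastic equicontinuity of losses that are Lipschitz in the parameter, which excludes classification. Mendes and Lopes (2023) develop the triplex inequality for high dimensional vectors. Hagemann (2014) and Dehling, Durieu and Tusche (2014) allow discontinuous losses without mixing, under geometric decay.

Under strong mixing, Andrews and Pollard (1994) and Ben Hariz (2005) derive uniform central limit theorems from moment bounds, with a required decay that increases with the size of the class. They do not need (A2). For linear classifiers, the conditions of Andrews and Pollard require an exponent $a$ of order $d^2$. Given (A2), Corollary 1 needs only $a>(d+1)/4$ when $d\ge4$, and uses a single future observation. Proposition 1 shows that no argument using covariances between the past and boundedly many future observations can lower this exponent. We make no optimality claim under strong mixing of the entire future.

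Dimension-free conditions are known in other settings. They hold under $\beta$-mixing (Doukhan, Massart and Rio, 1995), and for multivariate distribution functions under strong mixing (Rio, 2017, Chapter 7). Deb and Mukherjee (2024) study the trade-off between mixing rates and nonparametric entropy. We know of no earlier matching lower bound for the uniform deviation of linear classifiers under a mixingale condition.

Several tools are borrowed. Dyadic martingale approximation is in the spirit of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005). Dehling and Philipp (1982) combined Grothendieck's inequality with strong mixing. The perturbations in Section 4 are localized ridgelets (Candès, 1999). Hiding a direction by matching moments, as in the proof of Proposition 2, is familiar from Diakonikolas, Kane and Stewart (2017).

## Appendix A.

**Proof of Lemma 1** We first prove a decay estimate. Let $\Phi$ be smooth and compactly supported, with vanishing moments of orders $0,\dots,d$. Let $\tilde\chi$ be $\chi$ or $\chi^2$. We claim that
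$$|E_{P_0}\Phi(z'v)\tilde\chi(v)|\le C(1+|z|_\infty)^{-d-1}. \tag{13}$$
Put $r=\max_{i\ge2}|z_i|$, with $r=0$ if $d=1$. The expectation is bounded, and it vanishes if $|z_1|>C+dr$. The function $\Phi$ is the $(d+1)$th derivative of a smooth compactly supported function. If $r\ge1$, integrating by parts $d+1$ times in a coordinate with $|z_i|=r$ therefore gives the bound $Cr^{-d-1}$. This proves (13).

For classification, the average of $(2y-1)\rho$ over $y$ is $1/2-I(w>b'v)$. For real $x,x_0$,
$$\int\{\tfrac12-I(w>x)\}\Psi'\big(\tfrac{w-x_0}\delta\big)dw=\delta\Psi\big(\tfrac{x-x_0}\delta\big),\qquad\int|w-x|\Psi''\big(\tfrac{w-x_0}\delta\big)dw=2\delta^2\Psi\big(\tfrac{x-x_0}\delta\big).$$
So (9) holds with $G(z)=s(2d+2)^{-1}E_{P_0}\Psi(z'v)\chi(v)$, and $G(0)>0$. By (13), $G$ has the stated decay and is integrable. This gives the first bound in (10).

For the second bound, let $\Phi(x)=\int\Psi^{(s)}(r)\Psi^{(s)}(r+x)\,dr$. This function also has the required vanishing moments, and
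$$\Gamma(\beta,\gamma):=\langle\eta_{\delta,\beta},\eta_{\delta,\gamma}\rangle=\frac{\lambda^2\delta}{2d+2}E_{P_0}\Phi\big((\beta-\gamma)'v/\delta\big)\chi^2(v).$$
Since $|\Gamma|\le1$, (13) gives $\int_B|\Gamma(\beta,\gamma)|^i\,d\gamma\le C\lambda^2\delta^{d+1}$ for every $i\ge1$. By Schur's test, the map $f\mapsto\int_Bf(\beta)\eta_{\delta,\beta}^{\otimes i}\,d\beta$ from $L_2(B)$ to $L_2(P_0^i)$ has squared norm at most $C\lambda^2\delta^{d+1}$. So does its adjoint, that is,
$$\int_B\langle g,\eta_{\delta,\beta}^{\otimes i}\rangle^2d\beta\le C\lambda^2\delta^{d+1}\langle g,g\rangle.$$
The Cauchy–Schwarz inequality finishes the proof. Q.E.D.

**Proof of Corollary 1** Suppose the series converges. The centered conditional mean of a loss at lag $m$ has $L_2$ norm at most $C\theta_m^{1/2}$, also for the natural filtration. Since $\sum m^{-1/2}\theta_m^{1/2}<\infty$, the centered partial sums $S_n$ of any finite linear combination of losses satisfy
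$$\sum_n n^{-3/2}\|E(S_n|\omega_i,i\le0)\|_2<\infty.$$
For stationary ergodic square integrable sequences, this implies the central limit theorem (Maxwell and Woodroofe, 2000). So the finite dimensional distributions converge.

The double series $\sum_{j,\ell}\sqrt\ell A_{j,\ell}$, taken over all dyadic $\ell$, converges. Keeping only the levels $j>j_0$ in (7), and using (4) and (8), we get
$$\lim_{j_0\to\infty}\limsup_{n\to\infty}\sqrt n\,E\sup_b|(T_n-\Pi_{j_0}T_n)(b)|=0.$$
Each $\Pi_{j_0}T_n$ is a fixed linear function of finitely many values of $T_n$. Asymptotic tightness follows.

Suppose the series diverges. Choose increasing $n_l$ with $\Lambda_{n_l}(\kappa)\ge4^l$, $l\ge1$. Take independent hidden systems as in Section 4.1, the $l$th built for $n=n_l$. In (11), add their perturbations with weights $2^{-l}$. The process is admissible by the triangle inequality. It is stationary and ergodic, being a factor of a product of mixing processes.

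Fix $l$, put $n=n_l$, and let $\beta_t$ and $V$ refer to system $l$. On the event $\beta_1=\dots=\beta_n$, the mean of $T_n(\beta_1)$ given all hidden variables is $2^{-l}\lambda G(0)V+V^*$. Here $V$ is symmetric, and is independent of the pair formed by $V^*$ and this event. The conditional variance is at most $C/n$.

The signs $\sigma_{j,t}$ are uncorrelated at lags $m_j$ or more. With (12), this gives
$$\|V\|_2\le\sum_ju_j\sqrt{2m_j/n}\le\pi E|V|.$$
The Paley–Zygmund inequality yields $P(|V|\ge E|V|/2)\ge1/(4\pi^2)$. By symmetry, adding $V^*$ to the term in $V$ loses at most half of this probability. Hence $\sqrt n|T_n(\beta_1)|\ge c2^l$ with probability bounded away from zero, for all large $l$. Q.E.D.

**Proof of Proposition 1** For the bound $cn^{-1/2}$, take iid data with predictors as under $P_0$ and $P(y=1|w,v)=1/2\pm c_1n^{-1/2}$. For every $b$, the two excess risks add up to the same positive multiple of $n^{-1/2}$. For small $c_1$, the two laws of the sample are at total variation distance at most $1/2$. So one of them forces the stated excess risk.

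For the bound $cn^{-a/\kappa}$, let $\delta=c_2n^{-a/\kappa}$, with $c_2$ small. Let $(\beta_t,\sigma_t)$ be a stationary chain on $B\times\{-1,1\}$ that is redrawn uniformly with probability $1/(2n)$ at each step. Fix $b^\circ\in B$. Given the chain, draw the $\omega_t$ independently with $P_0$-densities
$$1-\eta_{\delta,b^\circ}-\sigma_t\eta_{\delta,\beta_t}.$$
Let $\mathcal F_t$ be generated by the chain and the data up to time $t$. Conditions (A1) and (A2) hold, and the marginal law is $P_1=(1-\eta_{\delta,b^\circ})P_0$.

For a test function $g$, let $W$ be its mean given the chain, minus its mean under independent draws from $P_1$. For (M1), (10) gives $E|W|\le C\delta^\kappa$.

For (M2) with $k$ observations, expand the product of the $k$ densities. Then $W$ is a sum of $2^k-1$ terms, each containing a factor $\eta_{\delta,\beta_{t_i}}$. In one such term, condition on the redraw times and on all draws except the one used in that factor. Integrate out the coordinates that do not involve this draw. Up to sign, what remains has the form bounded in the second part of (10). Thus $E|W|\le2^kC\delta^\kappa$.

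A redraw in $(t-m,t]$ makes the chain from time $t$ onward independent of $\mathcal F_{t-m}$. So in both cases the dependence term is at most
$$2e^{-m/(2n)}E|W|\le2^{k+1}Cc_2^\kappa n^{-a}e^{-m/(2n)}\le m^{-a},$$
provided that $c_2$ is small enough.

By (9), $R(b)=1/2-\lambda\delta G((b-b^\circ)/\delta)$. Choose $C_1$ so that $G(z)\le G(0)/2$ for $|z|_\infty>C_1$. Every $b$ with $|b-b^\circ|_\infty>C_1\delta$ then has excess risk at least $\lambda\delta G(0)/2$.

Now average over a uniform $b^\circ$. With probability at least $1/4$, $\sigma_1=1$ and there is no redraw at times $2,\dots,n$. Given this event, the joint law of $(b^\circ,\beta_1,\text{data})$ is symmetric in $b^\circ$ and $\beta_1$. For small $c_2$, these two points are more than $2C_1\delta$ apart with probability at least $1/2$, and then $\hat b$ is more than $C_1\delta$ from one of them. Hence $P(|\hat b-b^\circ|_\infty>C_1\delta)\ge1/16$, and some fixed $b^\circ$ gives the result. Q.E.D.

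**Proof of Proposition 2** *Upper bound.* Round each coordinate of $b$ toward zero to a multiple of $1/(ndM)$. This gives a net of at most $e^{dL}$ points $\bar b$. Rounding changes the loss only if $|w_t-\bar b'v_t|\le1/(nM)$, which has conditional probability at most $2/n$. The number $X_{\bar b}$ of such times satisfies $Ee^{X_{\bar b}}\le e^4$, so $E\max_{\bar b}X_{\bar b}\le dL+4$.

Take $m=m(e^{-2dL})$, which we may assume finite. On the net, split the centered loss at its conditional mean given $\mathcal F_{t-m}$. The first part is a bounded martingale difference along each residue class modulo $m$. By the Azuma–Hoeffding inequality, it contributes at most $C\sqrt{dLm/n}$. The second part contributes at most $e^{dL}\theta_m\le1/n$. Since also $D_n\le1$, the upper bound follows.

*Lower bound: a density with vanishing moments.* Put $k=\lfloor(d-1)/3\rfloor$ and $h=1/(4k^2)$. A polynomial $P$ of degree at most $k$ satisfies Markov's inequality $\sup_{[0,1]}|P'|\le2k^2\sup_{[0,1]}|P|$. Consequently $|P(0)|\le2\sup_{[h,1]}|P|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[h,1]$, of total variation at most 2, with $\int P\,d\nu=P(0)$ for all such $P$.

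Subtract $\nu$ from the unit mass at 0 and convolve with the uniform law on $[-h,0]$. The resulting density has $L_1$ norm between 2 and 3. Normalize it to a function $f$ with $\int|f|=1$, and put $F(x)=\int_{-\infty}^xf$. Then $f$ is supported in $[-1,1]$, its moments of orders $0,\dots,k$ vanish, and
$$|f|\le4k^2\le M,\qquad F(0)\ge1/3,\qquad F(1)=0.$$

*The process.* Let $m=\min\{m(d^{-d/10}),\lfloor n/(2k)\rfloor\}$. Cut time into blocks of length $m$, with a uniform random phase. Give each block an independent fair sign and an independent uniform index in $\{1,\dots,k\}$. Denote those in force at time $t$ by $\sigma_t$ and $i_t$.

Let $\beta_t$ be an independent stationary chain on $[-1,1]^{2k}$, redrawn uniformly with probability $1/(2n)$. Independently at each time, draw $x_t$ uniformly from $[-1,1]^{2k}$ and $\zeta_t$ from the density $|f|$. With $e_i$ the $i$th unit vector of $\mathbb R^k$, set
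$$v_t=(1,x_t,e_{i_t},0,\dots,0),\qquad w_t=\beta_t'x_t+\zeta_t,\qquad y_t=I(\sigma_tf(\zeta_t)>0).$$
Let $\mathcal F_t$ be generated by the phase, the whole chain $\beta$, and $(\omega_r,\sigma_r)_{r\le t}$. Conditions (A1) and (A2) hold.

Partition $b=(b_1,b^x,b^e,\dots)$ in the same way as $v_t$. Given $\mathcal F_{t-1}$, $\sigma_t$ and $i_t$, the mean loss is
$$\tfrac12+\sigma_tE_xF\big(b_1+b^e_{i_t}+z'x\big),\qquad z=b^x-\beta_t. \tag{14}$$
In particular $R\equiv1/2$, and the dependence term vanishes at lags $m$ or more.

*Shorter lags.* Suppose that at least $k$ coordinates of $z$ have magnitude at least $k^{-1/2}$, and put $Q(r)=P_x(z'x\ge r)$. Convolution with the uniform law on $[-|z_i|,|z_i|]$ turns one derivative into a difference quotient, with operator norm at most $1/|z_i|$ on $L_\infty$. Hence $\|Q^{(k)}\|_\infty\le k^{k/2}$. Taylor's formula and the vanishing moments give, for every real $r$,
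$$|E_xF(r+z'x)|=\Big|\int f(\zeta)Q(\zeta-r)\,d\zeta\Big|\le\frac{k^{k/2}}{k!}\le(16/k)^{k/2}.$$
For fixed $b$, the assumption on $z$ fails with probability at most $\binom{2k}kk^{-k/2}\le(16/k)^{k/2}$. So the dependence term at every lag is at most $2(16/k)^{k/2}\le d^{-d/10}$, for $d\ge d_0$. At lags $l<m$ this is less than $\theta_l$. Thus (M1) holds.

*Deviation.* With probability at least $1/2$, we have $\beta_1=\dots=\beta_n$. Put $Y_i=\sum_{t=1}^n\sigma_tI(i_t=i)$. Choose $b^x=\beta_1$ and $b^e_i=I(Y_i\le0)$, and set all other coordinates to zero. This $b$ lies in $B$ and depends only on the chain and the block variables. By (14), the mean of $T_n(b)$ given those variables is $F(0)n^{-1}\sum_iY_i^+$.

Given the phase, $[1,n]$ contains $N\ge n/(2m)\ge k$ complete blocks. Their contribution to $Y_i$ is $mX$, where $EX^2=N/k$ and $EX^4\le4(N/k)^2$. Hölder's inequality gives $E|X|\ge\frac12\sqrt{N/k}$. The incomplete blocks add an independent centered term, so by symmetry $EY_i^+\ge\frac m4\sqrt{N/k}$. Summing over $i$ gives $D_n\ge c\sqrt{km/n}$, which is the stated bound. Q.E.D.
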